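\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Symplectic Extra-gradient Method at Step-size $1/L$:\\
Exact Asymptotic Constant and Failure of Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symplectic extra-gradient method of Yuan and Zhang is stated with step-size $1/L$, and its squared residual is $O(1/k^2)$. Its $o(1/k^2)$ rate and its weak convergence were proved for smaller step-sizes. We show that both properties fail at step-size $1/L$, for every admissible choice of the anchor parameters $r$ and $D$, every comonotone parameter $\rho\in(-\frac{1}{2L},\frac1L]$, and already for unconstrained smooth convex minimization. First, a new Lyapunov function bounds the residual by $2rR/((1/L+2\rho)k)$, where $R$ is the initial distance to the solution set. This removes $D$ from the known bound. Next, we construct a smooth convex function on $\R^3$ whose residual exceeds any prescribed fraction less than one of this bound infinitely often. Finally, we construct a smooth convex function on an infinite-dimensional Hilbert space for which the weak cluster points of the iterates fill a nondegenerate segment. For monotone equations in finite dimension, we prove that the iterates still converge.
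\end{abstract}

\section{Introduction}
Optimality conditions in convex optimization and in min-max problems often take the form
\begin{equation}
0\in T(z):=F(z)+G(z),\qquad z\in\hh.
\label{eq:main}
\end{equation}
Here $\hh$ is a real Hilbert space, $F$ is $L$-Lipschitz continuous and $G$ is maximally monotone. We assume that the solution set $\zero(T)$ is non-empty, and we write $R=\dist(z_0,\zero(T))$ for a starting point $z_0$. Convergence rates refer to the squared residual $\dist(0,T(z_k))^2$.

The extra-gradient method \cite{korpelevich} and Tseng's splitting \cite{tseng} can be accelerated by pulling the iterates towards $z_0$, as in Halpern's iteration \cite{halpern}. This gives the rate $O(1/k^2)$ for monotone equations \cite{yoon}. For $\rho$-comonotone problems with $\rho>-1/(2L)$, the fast extra-gradient (FEG) method \cite{lee} and its composite version \cite{cai} have residual at most $2R/((1/L+2\rho)k)$.

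Yuan and Zhang \cite{yz}, building on their proximal method \cite{yzppa}, replaced $z_0$ by a moving anchor $u_k$; see \cite{alcala} for another moving anchor method. Their symplectic extra-gradient (SEG+) method keeps the $O(1/k^2)$ rate. They also proved an $o(1/k^2)$ rate and weak convergence, two properties known as well for the fast optimistic gradient method \cite{bot}. However, their algorithms are stated with step-size $s=1/L$, while these two properties are proved only for $s<1/L$. They trace the restriction to an error term that their argument cannot control, and they give no example of failure.

One might expect the restriction to be technical. At $s=1/L$ their Lyapunov function still decreases, and the series $\sum_k k\,\dist(0,T(z_k))^2$ still converges. Moreover, the iterates of Nesterov's method converge weakly at step-size $1/L$, even with the critical momentum parameter \cite{bfn,jang}. We show that for the SEG+ method the restriction is necessary.

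\subsection{Our Contributions}
In Section \ref{sec:upper} we improve the $O(1/k^2)$ bound of \cite{yz}. Section \ref{sec:tools} explains how to build a convex function from a prescribed trajectory. In Section \ref{sec:spike} we show that, at $s=1/L$, a fixed convex function of three variables comes arbitrarily close to the improved bound along a subsequence. Hence the $o(1/k^2)$ rate fails, and the exact asymptotic worst-case constant for the residual is $r$ times the constant in the FEG bound. In Section \ref{sec:weak} we show that weak convergence fails too, and that an example with $G=0$ and monotone $F$ must be infinite-dimensional. Table \ref{tab} collects the results. The examples concern this particular method with $s$ exactly equal to $1/L$, so they do not contradict the theorems of \cite{yz}.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
\toprule
 & Bound on $k^2\dist(0,T(z_k))^2/R^2$ & $o(1/k^2)$ rate & Weak convergence\\
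\midrule
$s<1/L$, \cite{yz} & $r^2(r-1)^2/[D((r-1)\sigma-D)]$ & holds & holds\\
$s=1/L$, \cite{yz} & $r^2(r-1)^2/[D((r-1)\sigma-D)]$ & not settled & not settled\\
$s=1/L$, this paper & $4r^2/\sigma^2$, best possible & can fail & can fail\\
\bottomrule
\end{tabular}
\caption{Results for $\sigma=s+2\rho>0$, $r>1$, $0<D<(r-1)\sigma$ and $\rho\le 1/L$.}
\label{tab}
\end{table}

The closest examples that we know are the following. Lee and Kim \cite{lee} showed by a planar rotation that the FEG bound is attained when $\rho=0$. Yang et al.\ \cite{yang} showed that the little-$o$ rate of Chambolle--Dossal acceleration has no universal quantitative improvement. Slow motion along a weakly null curve is the classical way to rule out \emph{strong} convergence \cite{baillon,genel,guler,hundal}; see also \cite{bt}. We borrow that idea, although in those examples the iterates do converge weakly. Choosing the trajectory first and the function afterwards is the viewpoint of convex interpolation \cite{taylor}; see also \cite{bolte}.

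\section{Preliminaries}
\subsection{Basic Concepts}
We call $T$ \emph{$\rho$-comonotone} if $\inner{v-v',z-z'}\ge\rho\norm{v-v'}^2$ whenever $v\in T(z)$ and $v'\in T(z')$. We write $J_G=(I+G)^{-1}$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz continuous. We use the following standard facts.

\begin{proposition}[see \cite{bc}]
\label{prop:moreau}
The gradient of an $L$-smooth convex function is $\rho$-comonotone for all $\rho\le 1/L$. If $\varphi$ is proper, lower semicontinuous and convex, then $f(z)=\min_x\{\varphi(x)+\frac12\norm{x-z}^2\}$ is convex and $1$-smooth, and $\nabla f(p+g)=g$ whenever $g\in\partial\varphi(p)$.
\end{proposition}

\begin{proposition}[see \cite{xu}]
\label{prop:xu}
Let $A_k\ge0$ satisfy $A_{k+1}\le(1-\alpha_k)A_k+\alpha_kb_k+\zeta_k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$, $\limsup b_k\le0$ and $\sum|\zeta_k|<\infty$. Then $A_k\to0$.
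\end{proposition}

\subsection{Symplectic Extra-gradient Method}
Fix $r>1$, $D>0$, a step-size $s\in(0,1/L]$ and a number $\rho>-s/2$. Put
\[
\sigma=s+2\rho>0,\qquad \theta_k=\frac{k}{k+r}.
\]
Starting from $u_0=z_0$, the method computes
\begin{equation}
\begin{split}
\tilde z_{k+1}&=\theta_kz_k+(1-\theta_k)u_k,\\
z_{k+\frac12}&=\tilde z_{k+1}-\sigma\theta_kT_k,\\
z_{k+1}&=J_{sG}\big(\tilde z_{k+1}-sF(z_{k+\frac12})-2\rho\theta_kT_k\big),\\
T_{k+1}&=F(z_{k+1})-F(z_{k+\frac12})+s^{-1}\big(\tilde z_{k+1}-z_{k+1}-2\rho\theta_kT_k\big),\\
u_{k+1}&=u_k-\tfrac Dr\,T_{k+1}.
\end{split}
\label{eq:seg}
\end{equation}
We have $T_k\in T(z_k)$ for $k\ge1$. Since $\theta_0=0$, we may set $T_0=0$. For $s=1/L$, \eqref{eq:seg} is Algorithm 1 of \cite{yz}, and its case $G=0$ is the SEG+ method. When $T$ is $\rho$-comonotone and $D<(r-1)\sigma$, the first two rows of Table \ref{tab} come from Theorems 1, 4 and 7 of \cite{yz}.

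Both of our constructions start from the following degeneracy.

\begin{example}
\label{ex:stuck}
Let $F(z)=Lz$, $G=0$ and $s=1/L$. Then $z_k=0$ and $u_k=z_0$ for all $k\ge1$. The anchor stays far from the solution, but its pull is cancelled exactly by $sF(z_{k+\frac12})$, so it never appears in $T_k$.
\end{example}

\section{Sharper Constant}
\label{sec:upper}
Let $z^*\in\zero(T)$. Define
\[
a_k=r(u_k-z^*),\qquad y_k=z_k-\rho T_k-z^*,\qquad m_k=\inner{T_k,y_k}.
\]
If $T$ is $\rho$-comonotone, then $m_k\ge0$. Our Lyapunov function is
\begin{equation}
\E(k)=\max\{X_k,Y_k\},\qquad X_k=\norm{a_k}^2,\qquad Y_k=\norm{a_k-\sigma kT_k}^2+2r\sigma k\,m_k .
\label{eq:lya}
\end{equation}
The Lyapunov function of \cite{yz} is a multiple of $((r-1)\sigma-D)X_k+DY_k$. Taking the maximum instead removes $D$ from the estimate.

\begin{theorem}
\label{thm:upper}
Let $T$ be $\rho$-comonotone. If $0<s\le1/L$, $\sigma>0$, $r>1$ and $0<D\le(r-1)\sigma$, then the sequences generated by \eqref{eq:seg} satisfy
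\begin{equation}
\E(k+1)+2rD\,m_{k+1}\le\E(k),\qquad\forall k\ge0,
\label{eq:descent}
\end{equation}
and
\[
\dist(0,T(z_k))\le\norm{T_k}\le\frac{2rR}{\sigma(k+r-1)},\qquad\forall k\ge1.
\]
\end{theorem}

\begin{proof}
Write $\theta=\theta_k$, $\delta=T_{k+1}-\theta T_k$ and $e=F(z_{k+1})-F(z_{k+\frac12})$. From \eqref{eq:seg} we get
\begin{align*}
z_{k+1}-z_{k+\frac12}&=s(e-\delta),\\
y_{k+1}-\theta y_k&=(1-\theta)(u_k-z^*)-\tfrac\sigma2(T_{k+1}+\theta T_k)+s\big(e-\tfrac12\delta\big).
\end{align*}
The first identity and $sL\le1$ give $\norm e\le\norm{e-\delta}$, that is, $\inner{\delta,e-\frac12\delta}\le0$. Next,
\[
\inner{\delta,y_{k+1}-\theta y_k}=(1-\theta)(m_{k+1}-\theta m_k)+\theta\inner{T_{k+1}-T_k,y_{k+1}-y_k}.
\]
The last term is zero for $k=0$, and it is non-negative for $k\ge1$ by comonotonicity. Taking the inner product of the second identity with $\delta$ therefore yields
\[
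(1-\theta)(m_{k+1}-\theta m_k)\le(1-\theta)\inner{\delta,u_k-z^*}-\tfrac\sigma2\big(\norm{T_{k+1}}^2-\theta^2\norm{T_k}^2\big).
\]
After multiplication by $2\sigma(k+r)^2$, this reads $Q(\sigma(k+r))\le Y_k$, where
\[
Q(t)=\norm{a_k-tT_{k+1}}^2+2rt\,m_{k+1}.
\]
Since $Q$ is convex and $Q(0)=X_k$, we have $Q\le\E(k)$ on $[0,\sigma(k+r)]$. From $a_{k+1}=a_k-DT_{k+1}$ we obtain
\[
X_{k+1}+2rDm_{k+1}=Q(D),\qquad Y_{k+1}+2rDm_{k+1}=Q\big(D+\sigma(k+1)\big).
\]
Both arguments lie in $[0,\sigma(k+r)]$, which proves \eqref{eq:descent}. Finally,
\[
\sigma(k+r)\norm{T_{k+1}}\le\norm{a_k}+\norm{a_k-\sigma(k+r)T_{k+1}}\le2\sqrt{\E(k)}\le2r\norm{z_0-z^*}.
\]
Since $z^*\in\zero(T)$ was arbitrary, the bound follows.
\end{proof}

The constant of \cite{yz} equals $4r^2/\sigma^2$ at $D=(r-1)\sigma/2$. It is larger for every other $D$, and it tends to infinity at both ends of the range.

\section{Prescribing the Iterates}
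\label{sec:tools}
In the constructions we take $G=0$ and $s=L=1$. This loses no generality, because $LF$ with parameters $(1/L,\rho,D)$ produces the same iterates as $F$ with parameters $(1,L\rho,LD)$. Throughout, $p_0=g_0=0$, and terms with index $-1$ are zero.

\begin{lemma}[Realization]
\label{lem:real}
Suppose that, for all $k\ge0$,
\begin{equation}
\begin{split}
q_k+h_k&=\theta_k(p_k-2\rho g_k)+(1-\theta_k)u_k,\\
p_{k+1}+g_{k+1}&=q_k+\theta_kg_k,\\
u_{k+1}&=u_k-\tfrac Dr\,g_{k+1}.
\end{split}
\label{eq:data}
\end{equation}
Suppose also that a proper lower semicontinuous convex function $\varphi$ satisfies $h_k\in\partial\varphi(q_k)$ and $g_{k+1}\in\partial\varphi(p_{k+1})$ for all $k\ge0$. Let $f$ be as in Proposition \ref{prop:moreau}. Then \eqref{eq:seg} with $F=\nabla f$ and $z_0=u_0$ generates the anchors $u_k$ and the iterates $z_k=p_k+g_k$, with $\nabla f(z_k)=g_k$, for $k\ge1$.
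\end{lemma}

\begin{proof}
We use induction on $k$. The first equation says that $z_{k+\frac12}=q_k+h_k$, so $F(z_{k+\frac12})=h_k$. Then $z_{k+1}=z_{k+\frac12}-h_k+\theta_kg_k=p_{k+1}+g_{k+1}$, so $T_{k+1}=F(z_{k+1})=g_{k+1}$. The third equation is the anchor update.
\end{proof}

Any two sequences $\{u_k\}$ and $\{q_k\}$ extend to a solution of \eqref{eq:data}. Indeed, substitution shows that it suffices to set, for $k\ge0$,
\begin{equation}
\begin{aligned}
g_{k+1}&=-\tfrac rD(u_{k+1}-u_k), & \delta_k&=g_{k+1}-\theta_kg_k,\\
\bar u_k&=u_k-\tfrac{\sigma k}{r}g_k, & v_k&=\bar u_k-\tfrac1r\big((k+r)\delta_k+k\delta_{k-1}\big),\\
p_{k+1}&=q_k-\delta_k, & n_k&=v_k-q_k-\tfrac kr(q_k-q_{k-1}),\\
h_k&=g_{k+1}+(1-\theta_k)n_k .
\end{aligned}
\label{eq:param}
\end{equation}
For $k\ge0$ and $i\ge1$, define
\begin{equation}
S_k=\{q_k,p_{k+1}\},\quad d_i=g_{i+1}-g_i,\quad b_i=\tfrac12(q_{i-1}+q_i),\quad \ell_k(x)=\sum_{i>k}\inner{d_i,b_i-x}.
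\label{eq:affine}
\end{equation}
Whenever we use \eqref{eq:affine}, $\{q_k\}$ is bounded, $g_k\to0$ and $\sum\norm{d_i}<\infty$. Hence $\ell_k$ is a continuous affine function with gradient $g_{k+1}$. We want $\ell_k$ to be the largest of these functions on $S_k$. For this, $q_k$ must keep moving forward, and the next lemma provides the required estimate.

\begin{lemma}[Forward motion]
\label{lem:forward}
For each $C\ge1$ there are $c>0$ and $k_*$ with the following property. Let $k_0\ge k_*$, and let $\eps_k>0$ satisfy $\eps_k/2\le\eps_{k+1}\le\eps_k$ for $k\ge1$ and $\eps_{k_0}=\eps_1$. Suppose that real sequences satisfy $|t_0-\tau_0|\le C\eps_1$ and, for $k\ge1$,
\begin{gather*}
\tau_k-\tau_{k-1}\ge\tfrac12\eps_k,\qquad t_k-t_{k-1}=\beta_k(\tau_k+e_k-t_{k-1}),\\
|e_k|\le C\eps_k,\qquad \tfrac1{Ck}\le\beta_k\le\min\big\{1,\tfrac Ck\big\}.
\end{gather*}
Then
\[
t_k-t_j\ge c\,\eps_{j+1}\max\Big\{1,\frac{k_0}{j+1}\Big\}\qquad\text{whenever }0\le j<k\text{ and }k\ge k_0-1.
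\]
\end{lemma}

\begin{proof}
Let $c_1=1/(4+4C)$, $c_2=c_1/(4C)$, $k_1=\lceil2C/c_1\rceil\ge8C^2$ and $k_*=1+2k_1+2C/c_2$.

First, let $t_k'$ solve the same recursion with $e_k=0$ and $t_0'=\tau_0$. Then $|t_k-t_k'|\le C\eps_1$ for all $k$. The lag $y_k'=\tau_k-t_{k-1}'$ satisfies $y_1'\ge\eps_1/2$ and $y_{k+1}'\ge(1-\beta_k)y_k'+\eps_{k+1}/2$. Since $(1-\beta_k)k\ge k-C$, induction gives $y_k'\ge2c_1k\eps_k$. In particular, $\{t_k'\}$ is increasing.

Next, let $y_k=\tau_k-t_{k-1}$. We have $y_{k_1}\ge(2c_1k_1-C)\eps_1\ge c_1k_1\eps_{k_1}$. For $k\ge k_1$ we have $\beta_k|e_k|\le\eps_{k+1}/4$, so $y_{k+1}\ge(1-\beta_k)y_k+\eps_{k+1}/4$. The same induction gives $y_k\ge c_1k\eps_k$, and therefore
\[
t_k-t_{k-1}\ge\frac{(c_1k-C)\eps_k}{Ck}\ge2c_2\eps_k,\qquad\forall k\ge k_1.
\]
If $j<k_1$ and $k\ge k_0-1$, then $t_{k_1}-t_j\ge-2C\eps_1$, and the choice of $k_*$ gives
\[
t_k-t_j\ge2c_2\sum_{i=1}^k\eps_i-(2c_2k_1+2C)\eps_1\ge c_2\sum_{i=1}^k\eps_i .
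\]
Thus $t_k-t_j\ge c_2(\eps_{j+1}+\dots+\eps_k)$ for all pairs in the statement. This sum is at least $\eps_{j+1}$. If $j+1<k_0$, it is also at least $(k_0-1-j)\eps_{j+1}\ge\frac{k_0-1}{j+1}\eps_{j+1}$. So $c=c_2/2$ works.
\end{proof}

In both applications $\norm{\delta_j}=O(\eps_{j+1}/(j+1))$, uniformly in $k_0$. The lemma then also gives
\begin{equation}
\norm{\delta_j}+\norm{\delta_k}=O\big((t_k-t_j)/k_0\big)\qquad\text{for }0\le j<k,\ k\ge k_0-1.
\label{eq:offset}
\end{equation}

\section{Failure of the Faster Rate}
\label{sec:spike}
The first example couples two solutions of \eqref{eq:data}. One lies on a line and satisfies the subgradient inequalities with a margin. The other lies in a plane, where it leaves the state of Example \ref{ex:stuck} for short periods. The margin of the first absorbs the violations of the second.

\begin{lemma}[Trajectory on a line]
\label{lem:line}
For every $\eta>0$ there is a real solution of \eqref{eq:data} of the form \eqref{eq:param} such that $h_k=g_{k+1}\to0$ and $q_k\to q_\infty$ with $|q_\infty-u_0|\le\eta$. Moreover, there are $k_0$ and $c_0>0$ such that
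\begin{equation}
\ell_k(x)-\ell_j(x)\ge c_0\sum_{\substack{\min\{j,k\}<i\le\max\{j,k\}\\ i\ge k_0}}i^{-7/2},\qquad\forall j,k\ge0,\ x\in S_k.
\label{eq:margin}
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=\min\{\frac14,\frac{D}{4\sigma}\}$ and $\nu>0$. Put $u_0=0$ and
\[
u_k-u_{k-1}=\eps_k:=\nu\min\{1,(k_0/k)^{1+\kappa}\}.
\]
This determines $g_k,\delta_k,\bar u_k$ and $v_k$. Define $q_k=\theta_kq_{k-1}+(1-\theta_k)v_k$, so that $n_k=0$ and $h_k=g_{k+1}$. We have $|\delta_k|=O(\eps_{k+1}/(k+1))$ and $|v_k-\bar u_k|=O(\eps_{k+1})$, uniformly in $k_0\ge2$ and $\nu$. Since $k\eps_k-(k-1)\eps_{k-1}\ge-2\kappa\eps_k$,
\[
\bar u_k-\bar u_{k-1}=\eps_k+\tfrac\sigma D\big(k\eps_k-(k-1)\eps_{k-1}\big)\ge\tfrac12\eps_k .
\]
So Lemma \ref{lem:forward} applies with $t_k=q_k$, $\tau_k=\bar u_k$ and $\beta_k=1-\theta_k$. Fix $k_0\ge k_*$ so large that the left side of \eqref{eq:offset} is at most $(q_k-q_j)/4$. For $i\ge k_0$ and $x\in S_k$ we obtain
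\[
x-b_i\ge\tfrac14(q_k-q_{i-1})\ge\tfrac c4\eps_i\quad(k\ge i),\qquad
b_i-x\ge\tfrac14(q_i-q_k)\ge\tfrac c4\eps_i\quad(k<i).
\]
We have $d_i=0$ for $i<k_0$. For $i\ge k_0$, the product $d_i\eps_i$ is at least a positive constant times $i^{-3-2\kappa}\ge i^{-7/2}$. This proves \eqref{eq:margin}.

Finally, $v_k$ converges to $\sum_i\eps_i$. So do its averages $q_k$, because $\sum(1-\theta_k)=\infty$. Choose $\nu$ so that $\sum_i\eps_i\le\eta$.
\end{proof}

We mark the variables of the planar solution with hats.

\begin{lemma}[Trajectory in a plane]
\label{lem:plane}
For every sufficiently large even integer $N_1$ there is a solution of \eqref{eq:data} in $\R^2$ with $\norm{\hat u_0}=1$ and $\hat q_k\equiv0$ such that
\begin{enumerate}
\item[(i)] $\langle\hat g_{k+1}-\hat h_k,\hat p_{k+1}\rangle=0$ for all $k$, and $\hat p_{k+1}=0$ for $k<N_1^5$;
\item[(ii)] $\|\hat g_k\|+\|\hat h_{k-1}\|=O(1/k)$ and $\|\hat p_k\|+\|\hat g_{k+1}-\hat g_k\|+\|\hat h_k-\hat h_{k-1}\|=O(k^{-9/5})$ for $k\ge1$;
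\item[(iii)] $\limsup_{k\to\infty}k\|\hat g_k\|\ge 2r/\sigma-O(1/N_1)$.
\end{enumerate}
The implied constants depend only on $r$, $D$ and $\rho$.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and take $\hat u_0=1$. For real numbers $\omega_k$ to be chosen, put
\[
\hat w_k=\theta_k(\sigma\hat g_k-\hat p_k)-(1-\theta_k)\hat u_k,\qquad
\hat p_{k+1}=\frac{\ii\omega_k}{1+\ii\omega_k}\hat w_k .
\]
Define $\hat h_k$, $\hat g_{k+1}$ and $\hat u_{k+1}$ by \eqref{eq:data} with $\hat q_k=0$. Then $\hat g_{k+1}-\hat h_k=\hat w_k-\hat p_{k+1}=\hat w_k/(1+\ii\omega_k)$, which is orthogonal to $\hat p_{k+1}$.

For an even integer $N$, let $K=N^5$ and $M=N^4$, and call $[K,K+M)$ the window of $N$. We set $\omega_k=2\pi/(\sigma M)$ on the windows of a sequence $N_1,N_2,\dots$, and $\omega_k=0$ elsewhere. This gives (i).

\emph{Step 1: One window.} Suppose that $|\hat u_K|\le2$, $K|\hat g_K|\le1$ and $\hat p_K=0$. Let $Z_k=|\hat u_k|+K|\hat g_k|+K|\hat p_k|$. On the window, $K|\hat p_{k+1}|=O(Z_k/M)$, and hence $Z_{k+1}\le(1+O(1/M))Z_k$. Therefore, for $K\le k\le K+M$,
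\begin{equation}
\hat g_k=O(1/K),\qquad\hat p_k=O(1/(MK))=O(K^{-9/5}),\qquad\hat u_k=\hat u_K+O(1/N).
\label{eq:window}
\end{equation}
Put $W_k=\sigma K\hat g_k-r\hat u_K$. By \eqref{eq:window}, $K\hat w_k=W_k+O(1/N)$. Since $\hat g_{k+1}=\theta_k\hat g_k-\hat p_{k+1}$ and $M^2\ge MN=K$, it follows that $W_{k+1}=e^{-2\pi\ii/M}W_k+O(1/K)$. Iterating gives
\begin{equation}
\sigma K\hat g_{K+l}=\big(1-e^{-2\pi\ii l/M}\big)r\hat u_K+O\big(K|\hat g_K|+1/N\big),\qquad0\le l\le M.
\label{eq:turn}
\end{equation}
The main term equals $2r\hat u_K$ at $l=M/2$ and vanishes at $l=M$.

\emph{Step 2: Between windows.} If $\omega_k=0$, then $\hat p_{k+1}=0$ and
\[
(k+1)|\hat g_{k+1}|+(r-1)|\hat g_{k+1}|=k|\hat g_k|.
\]
So $k|\hat g_k|$ is non-increasing between windows. It tends to zero if no further window occurs, because $\prod_k\frac{k+1}{k+r}=0$. By telescoping and \eqref{eq:turn}, the anchor moves by $O(K|\hat g_K|+1/N)$ between the end of a window and the start of the next one.

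\emph{Step 3: Choice of the windows.} Write $K_j=N_j^5$ and $N_0=N_1$, and note that $\hat g_{K_1}=0$. Given $N_j$, choose an even $N_{j+1}\ge2N_j$ so large that $K_{j+1}|\hat g_{K_{j+1}}|\le1/N_j$. Between times $K_j$ and $K_{j+1}$ the anchor moves by $O(1/N_{j-1})$. Hence, by induction, $\hat u_k=1+O(1/N_1)$ for all $k$, and the hypotheses of Step 1 hold at every window when $N_1$ is large.

Now \eqref{eq:turn} with $l=M/2$ proves (iii). The bounds on $\hat g_k$ and $\hat p_k$ in (ii) follow from \eqref{eq:window} and Step 2. The other bounds in (ii) then follow from \eqref{eq:data}.
\end{proof}

\begin{theorem}[No faster rate]
\label{thm:spike}
Let $s=1/L$, $-\frac1{2L}<\rho\le\frac1L$, $r>1$, $D>0$ and $0<\epsilon<1$. There are an $L$-smooth convex function $f:\R^3\to\R$ that has a minimizer, and a point $z_0$ with $R>0$, such that \eqref{eq:seg} with $F=\nabla f$ and $G=0$ satisfies
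\[
\limsup_{k\to\infty}k\norm{\nabla f(z_k)}\ge(1-\epsilon)\frac{2rR}{1/L+2\rho}.
\]
\end{theorem}

\begin{proof}
Let $L=1$. Fix the solution of Lemma \ref{lem:line} for a small $\eta$, and then take the solution of Lemma \ref{lem:plane} for a large $N_1$. Together they solve \eqref{eq:data} in $\R\times\R^2$. Define
\[
\varphi(x,y)=\sup_{j\ge0}\Big[\ell_j(x)+\max\big\{\langle\hat g_{j+1},y\rangle,\langle\hat h_j,y\rangle\big\}\Big].
\]
By \eqref{eq:margin}, the affine function $\ell_k(x)+\langle\hat h_k,y\rangle$ attains the supremum at $(q_k,0)$. Hence $(h_k,\hat h_k)\in\partial\varphi(q_k,0)$.

Next we show that $\ell_k(x)+\langle\hat g_{k+1},y\rangle$ attains the supremum at $(p_{k+1},\hat p_{k+1})$. By Lemma \ref{lem:plane} (i), it suffices to prove, for $k\ge N_1^5$ and all $j$, that
\begin{equation}
\|\hat p_{k+1}\|\max\big\{\|\hat g_{j+1}-\hat g_{k+1}\|,\|\hat h_j-\hat h_k\|\big\}\le\ell_k(p_{k+1})-\ell_j(p_{k+1}).
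\label{eq:glue}
\end{equation}
Assume $N_1^5\ge k_0$. We compare Lemma \ref{lem:plane} (ii) with \eqref{eq:margin} in three cases.
\begin{itemize}
\item If $j<k_0$, the left side is $O(k^{-9/5})$ and the right side is at least $c_0k_0^{-7/2}$.
\item If $k_0\le j\le2k$, the left side is $O(k^{-9/5}\sum_ii^{-9/5})=O(k^{-1/10}\sum_ii^{-7/2})$, where $i$ runs over the range in \eqref{eq:margin}. The right side is at least $c_0\sum_ii^{-7/2}$.
\item If $j>2k$, the left side is $O(k^{-14/5})$ and the right side is at least $c_0k(2k)^{-7/2}$.
\end{itemize}
None of the constants depends on $N_1$, so \eqref{eq:glue} holds when $N_1$ is large. Thus $(g_{k+1},\hat g_{k+1})\in\partial\varphi(p_{k+1},\hat p_{k+1})$.

Lemma \ref{lem:real} now provides $f$, with $\nabla f(z_k)=(g_k,\hat g_k)\to0$ and $z_k\to(q_\infty,0)$. So $(q_\infty,0)$ is a minimizer, and $R\le\sqrt{1+\eta^2}$. Also $R>0$, since the iterates are not constant. The claim follows from Lemma \ref{lem:plane} (iii) for small $\eta$ and large $N_1$.
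\end{proof}

Theorems \ref{thm:upper} and \ref{thm:spike}, together with Proposition \ref{prop:moreau}, determine the worst case.

\begin{corollary}[Exact constant]
Let $s=1/L$, $-\frac1{2L}<\rho\le\frac1L$, $r>1$ and $0<D\le(r-1)(1/L+2\rho)$. Then
\[
\sup\ \limsup_{k\to\infty}\frac{k^2\dist(0,T(z_k))^2}{R^2}=\frac{4r^2}{(1/L+2\rho)^2},
\]
where the supremum is over all $\rho$-comonotone problems \eqref{eq:main} and all $z_0$ with $R>0$. The value is unchanged if we allow only unconstrained $L$-smooth convex minimization in $\R^3$.
\end{corollary}

\section{Failure of Weak Convergence}
\label{sec:weak}
In the second example the anchor also stays away from the iterate, but now it travels along a weakly null curve $U$. The iterate follows a curve $P$, which is the projection of $U$ onto a convex set. Projections need not be weakly continuous, and we use this to make one coordinate of $P$ oscillate.

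Let $\gamma(t)\in L^2(\R)$ be the function $x\mapsto(2/\pi)^{1/4}e^{-(x-t)^2}$. The curve $\gamma$ is smooth, its derivatives have constant norms, and
\[
\inner{\gamma(t),\gamma(t')}=e^{-(t-t')^2/2},\qquad\gamma(t)\rightharpoonup0\ \text{ as }t\to\infty.
\]
We work in $L^2(\R)\times\R$ and identify $\gamma$ with $(\gamma,0)$. For small $\eta>0$ and $t\ge-1$, define
\begin{gather*}
A(t)=2+\eta^2e^{-t},\qquad B(t)=1+\eta^2\sin t,\qquad a(t)=\Big(9\eta^2+2\int_0^t(A-B)B'\Big)^{1/2},\\
U(t)=\big(A(t)\gamma(t),0\big),\qquad P(t)=\big(B(t)\gamma(t),a(t)\big),\qquad\Psi(x,t)=\inner{x-P(t),P'(t)}.
\end{gather*}
We have
\begin{equation}
a(t)=\eta\big(9+2\sin t+O(\eta^2)\big)^{1/2},
\label{eq:osc}
\end{equation}
where the first two derivatives of the error term are also $O(\eta^2)$. Hence $P-\gamma$ and $U-2\gamma$ are uniformly $O(\eta)$, and so are their first two derivatives.

\begin{lemma}[Geometry of the curves]
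\label{lem:geo}
If $\eta$ is sufficiently small, the following statements hold for all $t,t'\ge-1$.
\begin{enumerate}
\item[(a)] $\inner{U(t)-P(t),P'(t)}=0$ and $\inner{U(t)-P(t),U'(t)}\le-\frac12\eta^2e^{-t}$.
\item[(b)] If $\norm{n-U(t)+P(t)}\le\eta$ and $\inner{n,P'(t)}=0$, then $\inner{n,P(t')-P(t)}\le-\frac14\min\{(t'-t)^2,1\}$.
\item[(c)] Let $\norm{\xi-U'(t)}\le\eta^3e^{-t}$. If $|t'-t|\le\frac12$, then $\inner{\xi,P'(t')}\ge1$. If $t'\ge t+\frac12$, then $\inner{\xi,P(t')-P(t)}\ge\frac1{10}\eta^2e^{-t}$.
\item[(d)] Let $w\ge-\frac12$ and $\norm{x-U(w)}\le\eta$. On $[w-\eta,w+\eta]$, the function $\Psi(x,\cdot)$ has derivative $-2+O(\eta)$ and a unique zero $\chi(x)$. Moreover, $|\chi(x)-w|\le\norm{x-U(w)}$ and $\nabla\chi(x)=\frac12\gamma'(w)+O(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta=t'-t$.

(a) The two inner products equal $(A-B)B'-aa'=0$ and $(A-B)A'$.

(b) As a function of $t'$, the difference $\inner{n,P(t')-P(t)}-(e^{-\Delta^2/2}-1)$ vanishes at $t$ together with its derivative. The difference and its second derivative are $O(\eta)$. So it is $O(\eta)\min\{\Delta^2,1\}$, while $1-e^{-\Delta^2/2}\ge\frac13\min\{\Delta^2,1\}$.

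(c) We have $\inner{\xi,P'(t')}=2(1-\Delta^2)e^{-\Delta^2/2}+O(\eta)$, which gives the first claim. The second follows from $1-e^{-1/8}>\frac1{10}$ and
\[
\inner{U'(t),P(t')-P(t)}=A(t)B(t')\Delta e^{-\Delta^2/2}+\eta^2e^{-t}\big(B(t)-B(t')e^{-\Delta^2/2}\big).
\]

(d) Since $\norm{\gamma'}=1$ and $\inner{\gamma,\gamma''}=-1$, we have $\partial_t\Psi=-\norm{P'}^2+\inner{x-P,P''}=-2+O(\eta)$. By (a), $|\Psi(x,w)|\le(1+O(\eta))\norm{x-U(w)}$. The remaining claims follow from the intermediate value theorem and the implicit function theorem.
\end{proof}

\begin{theorem}[No weak convergence]
\label{thm:weak}
Let $\hh$ be infinite-dimensional, $s=1/L$, $-\frac1{2L}<\rho\le\frac1L$, $r>1$ and $D>0$. There are an $L$-smooth convex function $f:\hh\to\R$ and a point $z_0$ such that the sequence $\{z_k\}$ generated by \eqref{eq:seg} with $F=\nabla f$ and $G=0$ is bounded, and its weak cluster points form a nondegenerate segment of minimizers of $f$.
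\end{theorem}

\begin{proof}
We may assume that $L=1$ and $\hh=L^2(\R)\times\R$. In general one composes $f$ with the orthogonal projection onto a copy of this space. Fix a small $\eta$ for which Lemma \ref{lem:geo} holds. The construction has a large parameter $k_0$ and a small parameter $\nu$. All implied constants below are independent of $k_0$, $\nu$ and the indices, and those in $O(\eta)$ are absolute.

\emph{Step 1: The anchors.} Define real numbers $w_k$, $k\ge0$, by $w_{k_0-1}=0$ and
\[
w_k-w_{k-1}=\eps_k:=\begin{cases}\nu/k_0,&1\le k\le k_0,\\ \nu e^{-w_{k-1}}/k,&k\ge k_0.\end{cases}
\]
Then $w_k\ge-\nu$, and $w_k\to\infty$ because the harmonic series diverges. Put $\mu_k=\nu e^{-w_k}$. We have $k\eps_k\le\nu$ and $k\eps_k=O(\mu_k)$.

Let $u_k=U(w_k)$ for $k\ge k_0-1$. Define the earlier anchors by $u_k-u_{k-1}=u_{k_0}-u_{k_0-1}$ for $1\le k\le k_0$. Then $g_1=\dots=g_{k_0}$ in \eqref{eq:param}. For $k\ge k_0$ we have $\eps_{k+1}=\frac k{k+1}e^{-\eps_k}\eps_k$, so Taylor's formula gives
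\[
g_k=-\tfrac rD\eps_kU'(w_k)+O(\eps_k^2),\qquad g_{k+1}=\tfrac k{k+1}g_k+O(\eps_k^2).
\]
Thus $d_k=-\frac{1}{k+1}g_k+O(\eps_k^2)$ and $\delta_k=\frac{k(r-1)}{(k+1)(k+r)}g_k+O(\eps_k^2)$ for $k\ge k_0$. For $k<k_0$ we have $d_k=0$ and $\delta_k=(1-\theta_k)g_1$. Consequently,
\begin{align}
-\delta_k&=\alpha_k\big(U'(w_k)+O(\mu_k)\big),&&\alpha_k\asymp\eps_{k+1}/(k+1),&&k\ge0,\label{eq:delta}\\
d_k&=\lambda_k\xi_k,\quad\xi_k=U'(w_k)+O(\mu_k),&&\lambda_k\asymp\eps_k/k\asymp\eps_k-\eps_{k+1},&&k\ge k_0.\label{eq:d}
\end{align}
Here $\asymp$ means that the ratio lies between two positive constants. The same formulas show that
\begin{equation}
\bar u_k=U(w_k)+O(\mu_k),\qquad v_k=\bar u_k+O(\eps_{k+1}),\qquad\bar u_k-\bar u_{k-1}=\kappa_k\eps_k\big(U'(w_k)+O(\nu)\big),
\label{eq:ubar}
\end{equation}
where $\kappa_k=1+\sigma/D$ for $1\le k\le k_0$ and $\kappa_k=1$ for $k>k_0$.

\emph{Step 2: The points $q_k$.} We choose $q_k=P(t_k)$ so that $\inner{n_k,P'(t_k)}=0$, that is,
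\begin{equation}
\Psi(v_k,t_k)+\tfrac kr\Psi(q_{k-1},t_k)=0.
\label{eq:root}
\end{equation}
Let $\chi$ be given by Lemma \ref{lem:geo} (d) with $w=w_k$. For points within $O(\nu)$ of $U(w_k)$, uniqueness shows that $w=w_{k-1}$ gives the same value. Put $\tau_k=\chi(\bar u_k)$. By \eqref{eq:ubar} and the formula for $\nabla\chi$,
\begin{equation}
\tau_k-\tau_{k-1}\ge\tfrac12\eps_k,\qquad\chi(v_k)=\tau_k+O(\eps_{k+1})=w_k+O(\mu_k).
\label{eq:tau}
\end{equation}

Take $t_0=\chi(v_0)$. Let $k\ge1$, and suppose that $|t_{k-1}-w_k|\le\eta$. For $|t-w_k|\le\eta$ we have
\[
\Psi(v_k,t)=(2+O(\eta))(\chi(v_k)-t),\qquad\Psi(q_{k-1},t)=(1+O(\eta))(t_{k-1}-t).
\]
Hence \eqref{eq:root} has a solution $t_k$ between $t_{k-1}$ and $\chi(v_k)$, and
\begin{equation}
t_k-t_{k-1}=\beta_k(\chi(v_k)-t_{k-1}),\qquad\frac r{k+r}\le\beta_k\le\frac{3r}{k+3r}.
\label{eq:t}
\end{equation}
Let $E_k=|t_k-w_k|/\mu_k$. Since $\eps_k=O(\beta_k\mu_k)$, \eqref{eq:tau} and \eqref{eq:t} give, for small $\nu$,
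\[
E_k\le(1-\beta_k)e^{\eps_k}E_{k-1}+O(\beta_k)\le(1-\tfrac12\beta_k)E_{k-1}+O(\beta_k).
\]
As $E_0=O(1)$, we get $E_k=O(1)$. For small $\nu$ this implies $|t_k-w_{k+1}|\le\eta$, so the construction continues for all $k$. We conclude that
\begin{equation}
t_k=w_k+O(\mu_k),\qquad k|t_k-t_{k-1}|=O(\mu_k),\qquad n_k=U(t_k)-P(t_k)+O(\mu_k).
\label{eq:track}
\end{equation}
By \eqref{eq:tau} and \eqref{eq:t}, Lemma \ref{lem:forward} applies when $k_0$ is large. So $t_k>t_j$ whenever $j<k$ and $k\ge k_0-1$, and \eqref{eq:offset} holds.

\emph{Step 3: Every $S_j$ lies in the closed convex set}
\[
\Omega=\{x:\inner{n_k,x-q_k}\le0\text{ for all }k\ge0\}.
\]
Let $\Delta=|t_j-t_k|$. By \eqref{eq:track} and Lemma \ref{lem:geo} (b), $\inner{n_k,q_j-q_k}\le-\frac14\min\{\Delta^2,1\}$. It remains to treat $p_{j+1}=q_j-\delta_j$. If $\Delta\ge1$, then $\inner{n_k,p_{j+1}-q_k}\le-\frac14+O(\nu)<0$. If $\Delta<1$, then $n_k=U(t_j)-P(t_j)+O(\Delta+\mu_j)$. By \eqref{eq:delta} and Lemma \ref{lem:geo} (a), there is a constant $C$ such that
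\begin{align*}
\inner{n_k,p_{j+1}-q_k}&\le-\tfrac14\Delta^2+\alpha_j\big(C\Delta+C\mu_j-\tfrac12\eta^2e^{-t_j}\big)\\
&\le\alpha_j\big(C^2\alpha_j+C\mu_j-\tfrac12\eta^2e^{-t_j}\big).
\end{align*}
This is negative for small $\nu$, because $\alpha_j$ and $\mu_j$ are $O(\nu e^{-t_j})$.

\emph{Step 4: $\ell_k(x)\ge\ell_j(x)$ for all $x\in S_k$ and all $j$.} Only indices $i\ge k_0$ contribute to \eqref{eq:affine}. For such $i$ and small $\nu$, \eqref{eq:d} and \eqref{eq:track} show that $\xi_i$ satisfies the hypothesis of Lemma \ref{lem:geo} (c) at both $t=t_{i-1}$ and $t=t_i$. We use the decomposition
\begin{equation}
\inner{\xi_i,x-b_i}=\tfrac12\inner{\xi_i,q_k-q_{i-1}}+\tfrac12\inner{\xi_i,q_k-q_i}+O(\norm{\delta_k}).
\label{eq:split}
\end{equation}

First let $i\le k$. The second term in \eqref{eq:split} is non-negative. If $t_k-t_{i-1}\le\frac12$, the first term is at least $\frac12(t_k-t_{i-1})$. By \eqref{eq:offset}, it dominates the error when $k_0$ is large. Otherwise the first term is at least $\frac1{20}\eta^2e^{-t_{i-1}}$, while the error is $O(\mu_k)=O(\nu e^{-t_{i-1}})$. In both cases $\inner{\xi_i,x-b_i}\ge0$. This proves the claim for $j<k$.

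Now let $i>k$. If $t_i-t_k\le\frac12$, then \eqref{eq:split}, Lemma \ref{lem:geo} (c) and \eqref{eq:offset} give $\inner{\xi_i,b_i-x}\ge\frac14(t_i-t_k)>0$. For all other $i$ we have $\inner{\xi_i,b_i-x}\ge-O(1)$. Let $i_1$ and $i_2$ be the first indices after $k$ at which $t_i-t_k$ exceeds $\frac14$ and $\frac12$, respectively. By \eqref{eq:track}, for small $\nu$ we have $i_1>k_0$ and
\[
\tfrac15\le w_{i_2}-w_{i_1}\le\nu\log(i_2/i_1).
\]
Since $i\eps_i$ is decreasing for $i\ge k_0$, this gives $\eps_{i_2}\le e^{-1/(5\nu)}\eps_{i_1}$. If $k<j<i_2$, every term of
\[
\ell_k(x)-\ell_j(x)=\sum_{k<i\le j,\ i\ge k_0}\lambda_i\inner{\xi_i,b_i-x}
\]
is non-negative. If $j\ge i_2$, then by \eqref{eq:d} the sum is at least $c(\eps_{i_1}-\eps_{i_2})-C\eps_{i_2}$ for some constants $c,C>0$. This is positive for small $\nu$.

\emph{Step 5: The function.} Let $\varphi=\sup_j\ell_j$ on $\Omega$ and $\varphi=+\infty$ outside $\Omega$. By Steps 3 and 4, $g_{k+1}$ is a subgradient of $\varphi$ at both points of $S_k$. Since $n_k$ is normal to $\Omega$ at $q_k$, we also have $h_k=g_{k+1}+(1-\theta_k)n_k\in\partial\varphi(q_k)$. Lemma \ref{lem:real} provides $f$ with
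\[
\nabla f(z_k)=g_k\to0,\qquad z_{k+1}-P(t_k)=\theta_kg_k\to0.
\]
By \eqref{eq:track}, $t_k\to\infty$ and $t_k-t_{k-1}\to0$. So the weak cluster points of $\{z_k\}$ are exactly the points $(0,y)$ with
\[
\liminf_{t\to\infty}a(t)\le y\le\limsup_{t\to\infty}a(t).
\]
This segment is nondegenerate by \eqref{eq:osc}. Finally, $f(z_k)\le f(z)+\inner{g_k,z_k-z}$ for every $z$, and $f$ is weakly lower semicontinuous. Hence every weak cluster point minimizes $f$.
\end{proof}

The infinite dimension in Theorem \ref{thm:weak} is necessary. The proof adapts the usual argument for Halpern's iteration \cite{xu}.

\begin{theorem}[Convergence in finite dimension]
\label{thm:finite}
In addition to the assumptions of Theorem \ref{thm:upper}, let $\hh$ be finite-dimensional, $G=0$ and $F$ monotone. Then $\{z_k\}$ converges to a point of $\zero(F)$.
\end{theorem}

\begin{proof}
Let $z^*\in\zero(F)$ and $A_k=\norm{z_k-z^*}^2$. By Theorem \ref{thm:upper}, $\{u_k\}$ is bounded, $\norm{T_k}=O(1/k)$ and $\sum m_k<\infty$. Hence
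\begin{equation}
\sum_k|\inner{T_k,z_k-z^*}|<\infty.
\label{eq:sum}
\end{equation}
By Lipschitz continuity, the vectors $z_{k+\frac12}-z_k$, $F(z_{k+\frac12})$ and
\[
z_{k+1}-z_k=(1-\theta_k)(u_k-z_k)-sF(z_{k+\frac12})-2\rho\theta_kT_k
\]
have norm $O((1+\sqrt{A_k})/k)$. Monotonicity gives $\langle F(z_{k+\frac12}),z_k-z^*\rangle\ge-O((1+A_k)/k^2)$. Expanding $A_{k+1}$, we find a summable sequence $\zeta_k\ge0$ such that
\begin{equation}
A_{k+1}\le A_k+2(1-\theta_k)\big(\inner{u_k-z^*,z_k-z^*}-A_k\big)+\zeta_k(1+A_k).
\label{eq:halpern}
\end{equation}
The right side is at most $\theta_kA_k+(1-\theta_k)\norm{u_k-z^*}^2+\zeta_k(1+A_k)$. So $\{z_k\}$ is bounded, and its cluster points belong to $\zero(F)$.

Applying \eqref{eq:sum} to two zeros $z'$ and $z''$ shows that $\sum|\inner{T_k,z'-z''}|<\infty$. Therefore $\inner{u_k,z'-z''}$ converges. Let $u$ be a cluster point of $\{u_k\}$, and now take $z^*$ to be its projection onto the closed convex set $\zero(F)$. Along any subsequence with $z_k\to z'$,
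\[
\inner{u_k-z^*,z_k-z^*}\to\inner{u-z^*,z'-z^*}\le0.
\]
Proposition \ref{prop:xu}, applied to \eqref{eq:halpern} for $k\ge r$, gives $A_k\to0$.
\end{proof}

\noindent\textbf{Remark.} 1) The two failures are independent. In Theorem \ref{thm:spike} the iterates converge, and in Theorem \ref{thm:weak} we have $k\norm{\nabla f(z_k)}=O(\mu_k)\to0$. The direct sum of the two functions shows both failures at once.

2) The examples also apply to the projected method of \cite{yz}, with $\rho=0$ and the whole space as the feasible set. They apply to the line search framework of \cite{yz} with $L_k\equiv L$ and $\rho_k\equiv\rho$ as well. These choices pass both acceptance tests and reduce that framework to \eqref{eq:seg}, after $D$ is rescaled.

\section{Conclusion and Further Discussion}
We have shown that the condition $s<1/L$ cannot be removed from the $o(1/k^2)$ theorem or from the weak convergence theorem of \cite{yz}, even for smooth convex minimization. At $s=1/L$, for $-\frac1{2L}<\rho\le\frac1L$ and every admissible $D$, the exact asymptotic worst-case constant of the squared residual is $4r^2/(1/L+2\rho)^2$. Convergence of the iterates survives for monotone equations in finite dimension.

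Several questions are not settled here. We do not know whether the $o(1/k^2)$ rate can fail in dimension below three. We have not determined the best constant in Theorem \ref{thm:upper} for $s<1/L$ or for $\rho>1/L$. Finally, a line search may produce step-sizes that increase to $1/L$, and it would be useful to know how fast they may do so before the two properties are lost.

\begin{thebibliography}{99}
\bibitem{alcala} J. K. Alcala, Y. T. Chow and M. Sunkula, \emph{Moving anchor extragradient methods for smooth structured minimax problems}, arXiv:2308.12359, 2023.
\bibitem{baillon} J.-B. Baillon, \emph{Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$}, J. Funct. Anal. 28 (1978), 369--376.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
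\bibitem{bt} H. H. Bauschke and T. T. Tung, \emph{Ces\`aro means of firmly nonexpansive iterates need not converge strongly}, arXiv:2605.25491, 2026.
\bibitem{bolte} J. Bolte and E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, Math. Program. 195 (2022), 553--603.
\bibitem{bot} R. I. Bo\c{t}, E. R. Csetnek and D.-K. Nguyen, \emph{Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time}, arXiv:2203.10947, 2022.
\bibitem{bfn} R. I. Bo\c{t}, J. Fadili and D.-K. Nguyen, \emph{The iterates of Nesterov's accelerated algorithm converge in the critical regimes}, preprint, 2025.
\bibitem{cai} Y. Cai, A. Oikonomou and W. Zheng, \emph{Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion}, ICML, 2024.
\bibitem{genel} A. Genel and J. Lindenstrauss, \emph{An example concerning fixed points}, Israel J. Math. 22 (1975), 81--86.
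\bibitem{guler} O. G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim. 29 (1991), 403--419.
\bibitem{halpern} B. Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc. 73 (1967), 957--961.
\bibitem{hundal} H. S. Hundal, \emph{An alternating projection that does not converge in norm}, Nonlinear Anal. 57 (2004), 35--61.
\bibitem{jang} U. Jang and E. K. Ryu, \emph{Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof}, preprint, 2025.
\bibitem{korpelevich} G. M. Korpelevich, \emph{The extragradient method for finding saddle points and other problems}, Ekonom. i Mat. Metody 12 (1976), 747--756.
\bibitem{lee} S. Lee and D. Kim, \emph{Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems}, NeurIPS, 2021.
\bibitem{taylor} A. B. Taylor, J. M. Hendrickx and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program. 161 (2017), 307--345.
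\bibitem{tseng} P. Tseng, \emph{A modified forward-backward splitting method for maximal monotone mappings}, SIAM J. Control Optim. 38 (2000), 431--446.
\bibitem{xu} H.-K. Xu, \emph{Iterative algorithms for nonlinear operators}, J. London Math. Soc. 66 (2002), 240--256.
\bibitem{yang} Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu and T. Wu, \emph{No universal remainder rate for Chambolle--Dossal acceleration}, arXiv:2609.31557, 2026.
\bibitem{yoon} T. Yoon and E. K. Ryu, \emph{Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm}, ICML, 2021.
\bibitem{yzppa} Y.-x. Yuan and Y. Zhang, \emph{Symplectic discretization approach for developing new proximal point algorithm}, arXiv:2308.03986, 2023.
\bibitem{yz} Y.-x. Yuan and Y. Zhang, \emph{Symplectic extra-gradient type method for solving general non-monotone inclusion problem}, arXiv:2406.10793, 2024.
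\end{thebibliography}

\end{document}
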